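\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newcommand{\RB}{\mathbb{R}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\OC}{\mathcal{O}}
\newcommand{\LC}{\mathcal{L}}
\newcommand{\TC}{\mathcal{T}}
\newcommand{\hg}{\hat g}
\newcommand{\tP}{\widetilde P}
\newcommand{\tQ}{\widetilde Q}
\newcommand{\goes}{\rightsquigarrow}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\dfc}{def}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{A short proof of the locally invariant manifold and foliation theorems}
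\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
MacDonald has constructed $C^k$ locally invariant manifolds and foliations along a locally invariant, pseudo-hyperbolic submanifold of a possibly non-invertible map. We give a short, self-contained proof of both of these theorems. The stable and unstable manifolds and foliations all come from one fixed point problem in Euclidean space; for the foliations, it is applied to the slopes of the leaves. The argument also removes the loss of one derivative incurred when the two theorems are combined.
\end{abstract}

\section{Introduction}

This paper gives a simpler proof of the two main theorems of MacDonald \cite{macdonald}. The original proof develops one graph transform for manifolds and a second for foliations, each with its own section space, covariant derivative bounds, contraction estimate and equicontinuity argument. We show that one existence argument and one regularity argument suffice for both.

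\vspace{2mm}

\noindent\textbf{Local invariance and non-invertibility: }The gradient descent map $w\mapsto w-\eta\nabla\ell(w)$ is singular wherever $1/\eta$ is an eigenvalue of the Hessian of $\ell$, which cannot be excluded when the step size $\eta$ is large. Moreover, a spectral gap may be available only over a piece of an invariant manifold, which orbits are free to enter and leave. The theorems of \cite{macdonald} accommodate both features. See \cite{macdonaldvidal} for the use of such manifolds and foliations in optimisation.

\vspace{2mm}

\noindent\textbf{Invariant manifolds: }The standard reference for the pseudo-hyperbolic theory is \cite{hps}. Centre manifolds along invariant manifolds and compact invariant sets are constructed in \cite{cly,bc}, and non-invertible dynamics is treated in \cite{ms,chaperon,chen}. Two proofs of smoothness are particularly relevant here. That of Sandstede and Theerakarn \cite{st} is the one followed in \cite{macdonald}. That of van den Berg, Hetebrij and Rink \cite{bhr}, which concerns a fixed point, resembles ours in solving for the manifold and its internal dynamics simultaneously.

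\vspace{2mm}

\noindent\textbf{Invariant foliations: }Rate conditions for the transverse smoothness of invariant foliations appear in the work of Fenichel \cite{fenichel1,fenichel2}; see also \cite{psw}. The work closest to ours is again \cite{macdonald}, where derivatives along the base are estimated in a weighted norm, separately from all other derivatives. For a precedent for deducing a foliation theorem from a manifold theorem, in the case of hyperbolic sets of surface diffeomorphisms, see \cite[Corollary 1.11]{bc}.

\vspace{2mm}

\noindent\textbf{Basic definitions and statement of results: }Fix an integer $k\geq1$, a $C^\infty$ Riemannian manifold $M$ and a $C^k$ map $f:M\to M$. A subscript on a bundle indicates restriction. We use the terminology of \cite{macdonald}.

\begin{definition}
\begin{enumerate}
\item A submanifold $X$ is \textbf{locally invariant} if $f(X)\cap U\subset X$ for some neighbourhood $U$ of $X$ in $M$. It is \textbf{diffeomorphically} so if, in addition, $f$ maps $X\cap f^{-1}(X)$ onto its image by a $C^k$ diffeomorphism.
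\item A subbundle $E\subset\T M_X$ is \textbf{locally invariant} if $\T f(E_x)\subset E_{f(x)}$ whenever $x,f(x)\in X$.
\item A foliation with leaves $\{\LC_x\}_{x\in X}$ is \textbf{locally invariant} if, for some neighbourhood $U$ of $X$, one has $f(\LC_x)\cap U\subset\LC_{f(x)}$ whenever $x,f(x)\in X$.
\end{enumerate}
\end{definition}

Let $X\subset M$ be a $C^k$ embedded, diffeomorphically locally invariant submanifold and put $g:=f|_{X\cap f^{-1}(X)}$. The sets $\dom(g)$ and $\im(g)$ are open in $X$. Suppose that $\T M_X=\T X\oplus E^-\oplus E^+$, where $E^\pm$ are locally invariant $C^k$ subbundles, and that there are constants $0<\mu_1\leq\mu_2$ and $0\leq\nu_1<\nu_2$ such that, over $\dom(g)$,
\[
\mu_1|\xi|\leq|\T f\,\xi|\leq\mu_2|\xi|,\qquad |\T f\,u|\leq\nu_1|u|,\qquad |\T f\,v|\geq\nu_2|v|\qquad(\xi\in\T X,\ u\in E^-,\ v\in E^+).
\]
Finally, let $A^-$ be an open subset of $\dom(g)$ with compact closure in $\dom(g)$, and put $A^+:=g(A^-)$. Each of the following theorems holds for either choice of sign.

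\begin{theorem}[Locally invariant manifolds]\label{thm:manifold}
Put
\[
\rho_j^-:=\nu_2^{-1}\max\{\mu_2,\nu_1\}^j,\qquad \rho_j^+:=\nu_1\min\{\mu_1,\nu_2\}^{-j}.
\]
If $\rho_j^\pm<1$ for $1\leq j\leq k$, then $A^\pm$ lies in a $C^k$ locally invariant manifold $N^\pm$ whose tangent bundle along $A^\pm$ is $\T X\oplus E^\pm$.
\end{theorem}

\begin{theorem}[Locally invariant foliations]\label{thm:foliation}
Suppose that $f$ is $C^{k,1}$, and put
\[
\gamma_j^-:=\nu_1\,\mu_2^j\min\{\mu_1,\nu_2\}^{-1},\qquad \gamma_j^+:=\nu_2^{-1}\mu_1^{-j}\max\{\mu_2,\nu_1\}.
\]
If $\gamma_j^\pm<1$ for $0\leq j\leq k$, then $A^\pm$ lies in a $C^k$ locally invariant manifold $N^\pm$ carrying a $C^k$ locally invariant foliation $\{\LC_x\}_{x\in A^\pm}$ with $x\in\LC_x$ and $\T_x\LC_x=E_x^\pm$.
\end{theorem}

These are Theorems 1.2 and 1.3 of \cite{macdonald}, except that the second is stated there with the further hypothesis that $E^\pm\to X$ are $C^{k,1}$. Doing without that hypothesis lets us combine the theorems with no loss of smoothness.

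\begin{corollary}\label{cor:both}
Suppose that $f$ is $C^{k,1}$, that $\rho_j^+<1$ for $1\leq j\leq k$, that $\T f|_{E^+}$ has norm at most $\nu_2'$, and that
\[
\nu_1\max\{\mu_2,\nu_2'\}^j<\min\{\mu_1,\nu_2\}\qquad(0\leq j\leq k).
\]
Let $A$ be open with compact closure in $\dom(g)\cap\im(g)$. Then $A$ lies in a $C^k$, diffeomorphically locally invariant manifold $N^+$, tangent to $\T X\oplus E^+$ along $A$. A neighbourhood of $N^+$ in $M$ carries a $C^k$ locally invariant foliation $\{\LC_y\}_{y\in N^+}$, tangent to $E^-$ along $A$.
\end{corollary}

In \cite[Corollary 1.4]{macdonald} one needs $k\geq2$ and obtains a $C^{k-1}$ foliation; MacDonald suspected that both restrictions could be removed.

The simplification comes from the following three points, for each of which we indicate what is borrowed.
\begin{enumerate}
\item The geometry is dealt with once, before any unknown section appears. We embed $M$ almost isometrically in Euclidean space by Nash's twisting device \cite{nash}, and write the dynamics in terms of generating maps, as in Chaperon \cite{chaperon} (cf.\ the relations of \cite{ms} and the cross maps of \cite{sstc}). Invariance then becomes a fixed point problem for an operator built from compositions and one cutoff. This operator preserves a $C^{k-1,1}$ ball, as in Lanford's proof of the centre manifold theorem \cite{lanford}, and the Schauder--Tychonoff theorem gives a fixed point with no contraction estimate. The cutoff is a variant of the logarithmic cutoff of \cite{macdonald}, which builds on \cite{bc}.
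\item We write a leaf as the graph of $u\mapsto\Sigma(x,u)u$, where $\Sigma$ is matrix-valued. By Hadamard's lemma, it is enough for the \emph{slope} $\Sigma$ to solve an equation of the same form as that for an invariant manifold, and the rates of this equation are exactly the $\gamma_j^\pm$. No second set of derivative estimates is needed. This is a nonlinear analogue of the classical description of an invariant subbundle as an invariant section of a bundle of linear maps \cite{hps}.
\item To pass from $C^{k-1,1}$ to $C^k$, we measure the failure of continuous differentiability at each point by a number, and observe that the equation contracts it. This is in the spirit of the Lipschitz jets of \cite{hps}, and replaces both equicontinuity arguments of \cite{macdonald}.
\end{enumerate}

\noindent\textbf{Structure of paper: }Section \ref{sec:setup} reduces both theorems to a functional equation. Section \ref{sec:manifolds} solves it and deduces Theorem \ref{thm:manifold}. Section \ref{sec:foliations} passes to slopes and deduces Theorem \ref{thm:foliation} and Corollary \ref{cor:both}. Three calculus lemmas are proved in Section \ref{sec:technical}.

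\section{Setup}\label{sec:setup}

\subsection{Notation}

A map is $C^{j,1}$ if it is $C^j$ with locally Lipschitz $j^{\text{th}}$ derivative. Partial derivatives are written $P_z$, $P_w$ and so on, and linear and multilinear maps carry operator norms. For a locally Lipschitz map $\psi$ between open subsets of finite-dimensional normed spaces, define the \emph{local Lipschitz constant} and the \emph{defect} at $z$ by
\[
\lip_z\psi:=\lim_{s\to0}\Lip\big(\psi|_{B(z,s)}\big),\qquad \dfc_z\psi:=\min_{\ell\text{ linear}}\lip_z(\psi-\ell).
\]
If $\psi$ is $C^{k-1,1}$, put
\[
[\psi]_j:=\sup_z\lip_z\D^{j-1}\psi\quad(1\leq j\leq k),\qquad \Delta\psi(z):=\dfc_z\D^{k-1}\psi .
\]
Thus $[\psi]_j=\sup|\D^j\psi|$ when $\psi$ is $C^j$, and $\Delta\psi\leq[\psi]_k$. If $\Delta\psi\equiv0$ then $\psi$ is $C^k$ (Lemma \ref{lem:chain}).

Besides the implicit function and Arzel\`a--Ascoli theorems, we use three standard facts. Every smooth manifold embeds smoothly in some Euclidean space (Whitney). A $C^k$ map which is injective on a compact set, with injective derivative at each point of that set, is an embedding near it. A continuous self-map of a non-empty compact convex subset of a Hausdorff locally convex space has a fixed point (Schauder--Tychonoff \cite{tychonoff}).

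\subsection{Common framework}\label{sec:framework}

Fix a sign, and put $A:=A^\pm$, $K:=\overline A$ and $E:=E^\pm$. We run time forwards for the sign $-$ and backwards for the sign $+$. That is, for points of $M$ (and likewise for tangent vectors) we define
\[
y\goes y'\iff\begin{cases}f(y)=y'&\text{if }\pm=-\\ y=f(y')&\text{if }\pm=+,\end{cases}
\qquad\text{and set}\qquad
\hg:=\begin{cases}g&\text{if }\pm=-\\ g^{-1}&\text{if }\pm=+.\end{cases}
\]
We refer to Theorem \ref{thm:manifold} as the \emph{manifold case} and to Theorem \ref{thm:foliation} as the \emph{foliation case}. With the constants
\[
\begin{array}{c|cccc}
&\mu&\alpha_0&\beta_0\text{ (manifold case)}&\beta_0\text{ (foliation case)}\\\hline
-&\mu_2&\nu_1&\nu_2^{-1}&\min\{\mu_1,\nu_2\}^{-1}\\
+&\mu_1^{-1}&\nu_2^{-1}&\nu_1&\max\{\mu_2,\nu_1\}
\end{array}
\]
one has $\rho_j^\pm=\beta_0\max\{\mu,\alpha_0\}^j$ and $\gamma_j^\pm=\alpha_0\beta_0\mu^j$ in the respective cases. In the foliation case $\beta_0\mu\geq1$, so $\gamma_0^\pm<1$ forces $\alpha_0<\mu$. We may therefore fix $\alpha>\alpha_0$, $\beta>\beta_0$ and $\lambda>\max\{\mu,\alpha\}$ such that, for $1\leq j\leq k$,
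\begin{equation}\label{eq:rates}
\beta\lambda^j<1\ \text{ in the manifold case},\qquad \alpha\beta\lambda^j<1\ \text{ in the foliation case}.
\end{equation}

Given a metric on $\T M_X$, let $F$ be $E^\mp$ in the manifold case, and the orthogonal complement of $E$ in $\T M_X$ in the foliation case. Let $\Pi$ be the orthogonal projection onto $F$, and $\varpi$ the projection onto $\T X$ along $E^-\oplus E^+$. Then $\Pi\,\T f|_F$ is $\T f|_{E^\mp}$ in the manifold case. In the foliation case it is the map induced by $\T f$ on $\T M_X/E$, with the quotient norm. Define $a:E_x\to E_{\hg(x)}$ and $b:F_{\hg(x)}\to F_x$ by
\[
(a,b):=\begin{cases}\big(\T f|_E,\ (\Pi\,\T f|_F)^{-1}\big)&\text{if }\pm=-\\ \big((\T f|_E)^{-1},\ \Pi\,\T f|_F\big)&\text{if }\pm=+.\end{cases}
\]
Neither formula inverts $\T f|_{E^-}$.

Consider the continuous metric which agrees with the given one on each of $\T X$, $E^-$, $E^+$ and makes them orthogonal. In it, $|\T\hg\,\varpi|\leq\mu$, $|a|\leq\alpha_0$ and $|b|\leq\beta_0$. Approximating this metric over $K\cup\hg(K)$ by Lemma \ref{lem:embedding}, we may assume that $M\subset\RB^n$ and that, in the induced metric,
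\begin{equation}\label{eq:linearbounds}
|\T\hg\,\varpi|<\lambda,\qquad|a|<\alpha,\qquad|b|<\beta\qquad\text{over }K.
\end{equation}
We use the induced metric from now on, so that $F$ is a $C^k$ bundle, and we extend $\Pi$ and $\varpi$ by zero on $(\T M)^\perp$. The total space $E$ is a $C^k$ submanifold of $V:=\RB^n\times\RB^n$. We write points of $V$ as $z=(x,u)$ and identify $X$ with $X\times\{0\}$. With $\exp$ the exponential map of $M$, put
\[
\Theta(z,w):=\exp_x(u+\Pi_xw),\qquad z=(x,u)\in E,\quad w\in\RB^n,\quad u,w\text{ small}.
\]

\begin{lemma}[Generating maps]\label{lem:generating}
Near $K\times\{0\}$ in $V\times\RB^n$ there are $C^k$ maps $P$, with values in $E$, and $Q$, with values in $\RB^n$, having the following properties. Here $p$ denotes the $u$-component of $P$.
\begin{enumerate}[label=(\alph*)]
\item If $z\in E$, then $\Theta(z,Q(z,w))\goes\Theta(P(z,w),w)$.
\item The maps $p$ and $Q$ vanish where $u=w=0$. If $z\in X$, then $P(z,0)=\hg(z)$ and $Q_z(z,0)=0$.
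\item On $K\times\{0\}$ one has $|P_z|<\lambda$, $|p_u|<\alpha$, $|Q_w|<\beta$ and $P_z|_{\T E}=\T\hg\oplus a$.
\item In the manifold case, $P_w=0$ on $K\times\{0\}$.
\item In the foliation case, $P(z,w)\in E_{\hg(x)}$ for $z\in E_x$, and $J:=(p_u,p_w,Q_u,Q_w)$ is $C^{k-1,1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given $z=(x,u)\in E$ and $w\in\RB^n$, consider the equation
\begin{equation}\label{eq:implicit}
\Theta(z,v)\goes\Theta(z',w)
\end{equation}
for $z'=(x',u')\in E$ and $v\in F_x$. In the foliation case we impose $x'=\hg(x)$, so that in both cases there are $\dim M$ unknowns. When $u=w=0$ there is the solution $z'=\hg(x)$, $v=0$, at which the linearised equation is
\[
\dot x+\dot u+\dot v\goes\dot x'+\dot u'+\Pi\dot w.
\]
This has the unique solution
\begin{equation}\label{eq:linearised}
\dot x'=\T\hg\,\dot x,\qquad \dot u'=a\dot u+c\dot w,\qquad \dot v=b\,\Pi\dot w
\end{equation}
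for some linear map $c$. In the manifold case this is read off from the invariant splitting, and $c=0$. In the foliation case one subtracts $\dot x\goes\dot x'$, finds $\dot v$ by reducing modulo $E$, and then solves for $\dot u'$. The implicit function theorem gives local $C^k$ solutions of \eqref{eq:implicit}, which patch by uniqueness to a solution $(z',v)=(P,Q)(z,w)$ near $K\times\{0\}$ in $E\times\RB^n$.

We extend $P$ and $Q$ to $z\in V$ by a retraction. For $x\in X$ near $K$ and small $e\in E_x^-\oplus E_x^+\oplus(\T_xM)^\perp$, put $\pi(x+e):=x$. This defines a $C^k$ map near $K$ in $\RB^n$, with $\D\pi=\varpi$ along $X$. Precompose $P$ and $Q$ with $(x,u)\mapsto(\pi(x),\Pi^E_{\pi(x)}u)$, where $\Pi^E$ is the orthogonal projection onto $E$. This retraction has derivative $\varpi\oplus\Pi^E$ along $X$, so \eqref{eq:linearbounds}--\eqref{eq:linearised} give every claim except the regularity of $J$.

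In the foliation case, \eqref{eq:implicit} says that one of the vectors $u+v\in\T_xM$ and $u'+\Pi w\in\T_{\hg(x)}M$ is sent to the other by the map which equals $\exp_{f(y)}^{-1}\circ f\circ\exp_y$ on each $\T_yM$. This map is $C^{k,1}$ near the zero section of $\T M$. Hence, in $C^k$ local frames for $E$ and $F$, the partial derivatives of the equation in $u,w,u',v$ are $C^{k-1,1}$ functions of all the variables, including $x$. By implicit differentiation, so are the derivatives of the solution in $u$ and $w$. The retraction preserves this property, being linear in $u$.
\end{proof}

By (a), the graph of a map $\sigma$ is invariant, with internal dynamics $h$, provided that
\begin{equation}\label{eq:invariance}
h=P(\,\cdot\,,\sigma\circ h),\qquad\sigma=Q(\,\cdot\,,\sigma\circ h).
\end{equation}
The next lemma makes this precise.

\begin{lemma}\label{lem:reduction}
Let $\sigma:V\to\RB^n$ and $h$ be $C^k$ maps satisfying \eqref{eq:invariance} near $K$, with $\sigma=0$ on $X$, $\D\sigma=0$ on $K\cup\hg(K)$ and $h=\hg$ on $K$. Put $\iota(z):=\Theta(z,\sigma(z))$ for $z\in E$ near $X$. Then $K$ has a neighbourhood $B_0$ in $E$ such that $\iota$ embeds every open $B\subset B_0$ as a $C^k$ locally invariant manifold. In the foliation case, the leaves $\LC_x:=\iota(B\cap E_x)$ form a $C^k$ locally invariant foliation of $\iota(B)$. In particular, the conclusion of Theorem \ref{thm:manifold}, respectively Theorem \ref{thm:foliation}, holds.
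\end{lemma}

\begin{proof}
The map $\iota$ fixes $X$ and has derivative $(\dot x,\dot u)\mapsto\dot x+\dot u$ along $K\cup\hg(K)$, so it embeds an open neighbourhood $\OC$ of this compact set in $E$. Let $\OC_1\subset\OC\cap h^{-1}(\OC)$ be an open neighbourhood of $K$ on which \eqref{eq:invariance} holds. Then $\iota(z)\goes\iota(h(z))$ for $z\in\OC_1$.

We claim that there are a neighbourhood $B_0\subset\OC_1$ of $K$ and an open set $U_0\supset\iota(B_0)$ in $M$ such that, whenever $z\in B_0$ and $f(\iota(z))\in U_0$, one has $f(\iota(z))=\iota(z')$ for some $z'\in\OC$. For the sign $-$, take $z'=h(z)$. For the sign $+$, it suffices to have $z=h(z')$ with $z'\in\OC_1$. In that case $\D h|_{\T E}=\T\hg\oplus a$ is invertible along $K$, so $h(\OC_1)$ is a neighbourhood of $g^{-1}(K)$ in $E$. If $z_i\to x\in K$ in $E$ and $d(f(\iota(z_i)),K)\to0$, then $f(x)\in K$, so $x\in g^{-1}(K)$ and eventually $z_i\in h(\OC_1)$. By compactness of $K$, all sufficiently small neighbourhoods $B_0$ and $U_0$ of $K$ therefore work, and we shrink $B_0$ until $\iota(B_0)\subset U_0$.

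Given an open $B\subset B_0$, choose an open $U\subset U_0$ with $U\cap\iota(\OC)=\iota(B)$. If $z\in B\cap E_x$ and $f(\iota(z))\in U$, then the point $z'$ above lies in $B$. In the foliation case it also lies over $f(x)$, by Lemma \ref{lem:generating}(e). This proves both assertions of local invariance. For the theorems, take $N^\pm:=\iota(B)$ with $B:=\{(x,u)\in E:x\in A,\ |u|<s\}$ and $s$ small.
\end{proof}

\section{Locally invariant manifold theorems}\label{sec:manifolds}

We now solve a cut-off version of \eqref{eq:invariance}. The two propositions of this section will be used again for foliations, so they are stated for general $P$ and $Q$. In them, $V$ is a Euclidean space, $W$ is a finite-dimensional normed space, and $K\subset Z\subset V$ with $K$ compact.

\begin{proposition}[Existence]\label{prop:existence}
Near $K\times\{0\}$ in $V\times W$, let $P$ be a $C^k$ map into $V$ and $Q$ a $C^{k-1,1}$ map into $W$. Let $\kappa,\lambda>0$ satisfy $\kappa\lambda^j<1$ for $1\leq j\leq k$, and suppose that:
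\begin{enumerate}[label=(\roman*)]
\item $P(z,0)\in Z$ and $Q(z,0)=0$ for all $z\in Z$ near $K$;
\item $|P_z|<\lambda$ and $P_w=0$ on $K\times\{0\}$;
\item $Q$ is $\kappa$-Lipschitz in $w$ near $K\times\{0\}$.
\end{enumerate}
Then there is $L>0$ for which the following holds for all small $r>0$, where $\Omega:=\{z\in V:d(z,K)<r\}$. There are $\chi\in C_c^\infty(\Omega;[0,1])$, equal to $1$ near $K$, and $C^{k-1,1}$ maps $\sigma:V\to W$ and $h:\Omega\to V$ such that
\begin{equation}\label{eq:cutoff}
h=P(\,\cdot\,,\sigma\circ h)\quad\text{and}\quad\sigma=\chi\,Q(\,\cdot\,,\sigma\circ h)\quad\text{on }\Omega,\qquad\sigma=0\quad\text{off }\Omega.
\end{equation}
Moreover, $\sigma$ and $\sigma\circ h$ vanish on $Z\cap\Omega$, and
\[
[h]_1\leq\lambda,\qquad[\sigma]_1\leq L,\qquad[\sigma]_k<\infty,\qquad|\sigma\circ h|<\lambda Lr.
\]
\end{proposition}

\begin{proof}
Let $C_0$ be a Lipschitz constant for $Q$ in $z$ near $K\times\{0\}$. Choose $L$, and then $\epsilon>0$, such that
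\[
C_0+\kappa\lambda L\leq L-1,\qquad\kappa\lambda^j+\epsilon L<1\quad(1\leq j\leq k).
\]
Take $r$ so small that $\Omega\times\{|w|<\lambda Lr\}$ has compact closure in the domain of $P$ and $Q$, and that on this set we have (i), (iii), $|P_w|\leq\epsilon$ and $|P_z|+\lambda L|P_w|\leq\lambda$. By Lemma \ref{lem:cutoff}, choose $\chi$ with $d(\,\cdot\,,K)\,|\D\chi|\leq1/L$.

Our unknown is $\tau=\sigma\circ h$. Put $L_1:=\lambda L$, with $L_2,\dots,L_k$ to be chosen, and let $\TC$ be the set of $C^{k-1,1}$ maps $\tau:\Omega\to W$ which vanish on $Z\cap\Omega$ and satisfy $[\tau]_j\leq L_j$ for $1\leq j\leq k$. The segment from a point of $\Omega$ to a nearest point of $K$ stays in $\Omega$, so each $\tau\in\TC$ satisfies $|\tau|\leq\lambda L\,d(\,\cdot\,,K)$. We may thus define
\[
h^\tau:=P(\,\cdot\,,\tau),\qquad\sigma^\tau:=\chi\,Q(\,\cdot\,,\tau),\qquad\Phi(\tau):=\sigma^\tau\circ h^\tau,
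\]
where $\sigma^\tau$ is extended by zero to $V$. We check that $\Phi(\TC)\subset\TC$.

By (i), $\sigma^\tau$ vanishes on $Z$ and $h^\tau(Z\cap\Omega)\subset Z$, so $\Phi(\tau)$ vanishes on $Z\cap\Omega$. Next, $[Q(\,\cdot\,,\tau)]_1\leq C_0+\kappa\lambda L\leq L-1$, and therefore $|Q(\,\cdot\,,\tau)|\leq L\,d(\,\cdot\,,K)$. The choices of $\chi$ and $r$ now give
\[
[\sigma^\tau]_1\leq(L-1)+1=L,\qquad[h^\tau]_1\leq\lambda,\qquad[\Phi(\tau)]_1\leq\lambda L=L_1.
\]
For $2\leq j\leq k$, Lemma \ref{lem:chain}(a) gives
\[
[\sigma^\tau]_j\leq\kappa L_j+C_j,\qquad[h^\tau]_j\leq\epsilon L_j+C_j,\qquad[\Phi(\tau)]_j\leq(\kappa\lambda^j+\epsilon L)L_j+C_j',
\]
where $C_j,C_j'$ depend only on $P,Q,\chi$ and the constants $L,L_1,\dots,L_{j-1}$. Choosing $L_2,\dots,L_k$ large in turn yields $[\Phi(\tau)]_j\leq L_j$.

The set $\TC$ is convex and contains $0$. Its defining bounds say that $\D^{j-1}\tau$ is $L_j$-Lipschitz on every ball in $\Omega$, so by Arzel\`a--Ascoli it is compact in the topology of locally uniform convergence. In this topology $h^\tau$ and $\sigma^\tau$ depend continuously on $\tau$, and so does $\Phi(\tau)$, since $\sigma^\tau$ is $L$-Lipschitz. By the Schauder--Tychonoff theorem, $\Phi$ has a fixed point $\tau$. Take $\sigma:=\sigma^\tau$ and $h:=h^\tau$.
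\end{proof}

\begin{proposition}[Regularity]\label{prop:regularity}
Let $P$ and $Q$ be $C^k$, let $\chi\in C_c^\infty(\Omega;[0,1])$, and let $\sigma,h$ be $C^{k-1,1}$ maps satisfying \eqref{eq:cutoff}. Suppose that $|P_w|\leq\epsilon$ and $|Q_w|\leq\beta$ on the graph of $\tau:=\sigma\circ h$. Suppose also that there are $m:V\to[0,\infty)$ and $c>0$ with
\[
\Delta\sigma\leq m,\qquad m\circ h\leq c\,m\ \text{ on }\Omega,\qquad c\,\beta\,[h]_1^k+2\epsilon[\sigma]_1<1.
\]
Then $\sigma$ and $h$ are $C^k$.
\end{proposition}

\begin{proof}
Off $\Omega$ one has $\Delta\sigma=0$. On $\Omega$, Lemma \ref{lem:chain}(b) gives $\Delta\sigma\leq\beta\,\Delta\tau$ and $\Delta h\leq\epsilon\,\Delta\tau$, and then
\[
(1-2\epsilon[\sigma]_1)\,\Delta\tau\leq[h]_1^k\,(\Delta\sigma)\circ h.
\]
Hence any bound $\Delta\sigma\leq Cm$ improves to $\Delta\sigma\leq\theta Cm$, where $\theta:=c\beta[h]_1^k/(1-2\epsilon[\sigma]_1)<1$. It follows that $\Delta\sigma=0$, and so $\Delta\tau=0$ and $\Delta h=0$. Now apply Lemma \ref{lem:chain}(c).
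\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:manifold}]
By Lemma \ref{lem:generating} and \eqref{eq:rates}, Proposition \ref{prop:existence} applies with $W=\RB^n$, $Z=X$ and $\kappa=\beta$. As $r\to0$, the constant $L$ stays fixed while the graph of $\sigma\circ h$ shrinks to $K\times\{0\}$, where $P_w=0$. For small $r$, Proposition \ref{prop:regularity} therefore applies with $m\equiv[\sigma]_k$ and $c=1$, and $\sigma,h$ are $C^k$.

At $z\in X\cap\Omega$, the quantities $\sigma(h(z))$, $Q(z,0)$ and $Q_z(z,0)$ all vanish, and $h(z)=\hg(z)\in X$. Differentiating \eqref{eq:cutoff} there gives $|\D\sigma(z)|\leq\beta\lambda\,|\D\sigma(\hg(z))|$. Since $\D\sigma$ is bounded and vanishes off $\Omega$, and $\beta\lambda<1$, we get $\D\sigma=0$ on $X$. Lemma \ref{lem:reduction} completes the proof.
\end{proof}

\section{Locally invariant foliation theorems}\label{sec:foliations}

Let $P,Q$ be the maps of Lemma \ref{lem:generating} in the foliation case. Here $\beta\lambda>1$, so we cannot apply Proposition \ref{prop:existence} to them. Instead we look for $\sigma$ in the form $\sigma(x,u)=\Sigma(x,u)u$, with $\Sigma$ taking values in $W:=\operatorname{End}(\RB^n)$. If $\Sigma$ has the value $S$ at $h(z)$, then $w=\sigma(h(z))$ must satisfy $w=S\,p(z,w)$. The implicit function theorem gives a $C^k$ solution of this equation,
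\begin{equation}\label{eq:omega}
\omega(z,S)=S\,p(z,\omega(z,S)),\qquad d(z,K)<r_0,\quad|S|<r_0,
\end{equation}
for small $r_0>0$. By uniqueness and Lemma \ref{lem:generating}(b), $\omega$ vanishes when $S=0$ and when $u=0$. In particular $\D\omega=0$ on $K\times\{0\}$. Define
\[
\tP(z,S):=P(z,\omega(z,S)),\qquad q(z,S):=Q(z,\omega(z,S)),\qquad\tQ(x,u,S):=\int_0^1q_u(x,tu,S)\,dt.
\]
Since $q$ vanishes when $u=0$, we have
\begin{equation}\label{eq:hadamard}
\tQ(z,S)\,u=Q(z,\omega(z,S)).
\end{equation}
The passage from $Q$ to $\tQ$ gains the factor $\alpha$ that we need.

\begin{lemma}[Generating maps for slopes]\label{lem:slopes}
The maps $\tP,\tQ$ satisfy the hypotheses of Proposition \ref{prop:existence} with $Z=X$ and $\kappa=\alpha\beta$.
\end{lemma}

\begin{proof}
The rate conditions are \eqref{eq:rates}. The map $\tP$ is $C^k$, and (ii) holds because $\D\omega=0$ on $K\times\{0\}$. Differentiating \eqref{eq:omega} in $u$ gives
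\[
q_u(z,S)=\Gamma\big(J(z,\omega(z,S)),S\big),\qquad\text{where}\qquad\Gamma(J,S):=Q_u+Q_w(I-Sp_w)^{-1}Sp_u
\]
is a smooth function of the matrices $J=(p_u,p_w,Q_u,Q_w)$ and $S$. By Lemma \ref{lem:generating}(e), $q_u$ is $C^{k-1,1}$, and hence so is $\tQ$. For $z\in X$ we have $\tP(z,0)=\hg(z)$ and $\tQ(z,0)=Q_u(z,0)=0$, which is (i).

The local Lipschitz constant of $q_u$ in $S$ is at most the continuous function $|\Gamma_S|+|\Gamma_J|\Lip(J)\,|\omega_S|$. On $K\times\{0\}$ we have $\omega_S=0$ and $\Gamma_S\dot S=Q_w\dot Sp_u$, so there this function is less than $\alpha\beta$. After shrinking $r_0$, the map $q_u$ is therefore $\alpha\beta$-Lipschitz in $S$, and so is its average $\tQ$. This is (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:foliation}]
Apply Proposition \ref{prop:existence} to $\tP,\tQ$, and call the resulting maps $\Sigma:V\to W$ and $h$. Put $\sigma(x,u):=\Sigma(x,u)u$. For $z\in\Omega$, writing $S=\Sigma(h(z))$ and $\omega=\omega(z,S)$, equations \eqref{eq:omega} and \eqref{eq:hadamard} give
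\[
h(z)=P(z,\omega),\qquad\sigma(h(z))=S\,p(z,\omega)=\omega,\qquad\sigma(z)=\chi(z)\,\tQ(z,S)u=\chi(z)\,Q(z,\omega).
\]
Thus $\sigma,h$ are $C^{k-1,1}$ maps solving \eqref{eq:cutoff} for the original $C^k$ maps $P,Q$.

We verify the hypotheses of Proposition \ref{prop:regularity}, for small $r$, with $m(x,u):=[\Sigma]_k|u|$ and $c=\alpha$. First, Lemma \ref{lem:chain}(b) with $G(z,S)=Su$ gives $\Delta\sigma\leq|u|\,\Delta\Sigma\leq m$. Second, the $u$-component of $\tP$ vanishes when $u=0$, and its derivative in $u$ has norm less than $\alpha$ near $K\times\{0\}$, so $m\circ h\leq\alpha m$. Third, the graph of $\sigma\circ h$ shrinks to $K\times\{0\}$ as $r\to0$, so on it $|Q_w|\leq\beta$ and $|P_w|\leq C$, with $C$ independent of $r$. On $\Omega$ we have $|u|<r$ and $|\Sigma|\leq Lr$, whence $[\sigma]_1\leq2Lr$ and
\[
\alpha\beta[h]_1^k+2C[\sigma]_1\leq\alpha\beta\lambda^k+4CLr<1.
\]
Therefore $\sigma$ and $h$ are $C^k$.

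Finally, $\sigma(x,0)=0$ and $\D\sigma(x,0)(\dot x,\dot u)=\Sigma(x,0)\dot u$, which vanishes on $Z=X$. Also $h=\tP(\,\cdot\,,0)=\hg$ on $K$. Lemma \ref{lem:reduction} completes the proof.
\end{proof}

The freedom to choose $Z$ in Proposition \ref{prop:existence} means that the corollary requires no invariant extension of $E^-$.

\begin{proof}[Proof of Corollary \ref{cor:both}]
Put $K:=\overline A$, and choose an open set $Z\supset K\cup g(K)$ with compact closure in $\im(g)$. Theorem \ref{thm:manifold} gives a $C^k$ locally invariant manifold $Y\supset Z$, tangent to $\T X\oplus E^+$ along $Z$, which by construction is a disc bundle over $Z$. Pull $E^-_Z\subset Z\times\RB^n$ back to $Y$ and project it orthogonally into $\T M_Y$. After shrinking $Y$ about $Z$, this gives a $C^k$ complement $E$ of $\T Y$ extending $E^-_Z$. Shrinking is harmless, as open subsets of a locally invariant embedded submanifold are locally invariant. Since $g(K)\subset Y$, local invariance implies that $f$ maps a neighbourhood of $K$ in $Y$ into $Y$. The restriction $\hg:=f|_Y$ is injective on $K$ with invertible derivative there, so it is a diffeomorphism near $K$.

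Now carry out the foliation case with the sign $-$, with $(Y,E,0)$ in place of $(X,E^-,E^+)$, and with
\[
\mu=\max\{\mu_2,\nu_2'\},\qquad\alpha_0=\nu_1,\qquad\beta_0=\min\{\mu_1,\nu_2\}^{-1}.
\]
The hypotheses give \eqref{eq:rates}, and approximating the metric which makes $\T X,E^-,E^+$ orthogonal gives \eqref{eq:linearbounds}. The one difference is that $E$ is known to be invariant only over $Z$. Invariance of $E$ away from $K$ was used only for the identity $Q_z(z,0)=0$ of Lemma \ref{lem:generating}(b), which now holds for $z\in Z$ near $K$. As $\hg$ maps such points into $Z$, Lemma \ref{lem:slopes} holds with this $Z$. The preceding proof then yields $C^k$ maps $\sigma,h$ with $\sigma=0$ on $Y$, $\D\sigma=0$ on $Z\supset K\cup\hg(K)$ and $h=\hg$ on $K$, as Lemma \ref{lem:reduction} requires. In that lemma, take $B$ to be a thin disc bundle over a small open neighbourhood $N^+$ of $K$ in $Y$. Since $\dim B=\dim M$, the foliated set $\iota(B)$ is open in $M$.
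\end{proof}

\section{Technical lemmas}\label{sec:technical}

The first lemma is the elementary approximate form of Nash's construction \cite{nash}.

\begin{lemma}\label{lem:embedding}
Let $C\subset M$ be compact. Every continuous metric on $\T M_C$ is a uniform limit of metrics induced by smooth embeddings of $M$ in Euclidean spaces.
\end{lemma}

\begin{proof}
Cover $C$ by finitely many charts $(y_i^l)_{l=1}^{\dim M}$, each orthonormal at its centre and so small that $\sum_l(dy_i^l)^2$ is close to the given metric wherever both are defined. Choose smooth real functions $\phi_i$, compactly supported in these charts, with $\sum_i\phi_i^2=1$ on $C$. Let $e$ be any smooth embedding of $M$ in a Euclidean space. For $t>0$, the map with components $te$ and $t\phi_i\exp(\sqrt{-1}\,y_i^l/t)$ is an embedding, and the metric it induces is $\sum_i\phi_i^2\sum_l(dy_i^l)^2+O(t^2)$ over $C$.
\end{proof}

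\begin{lemma}\label{lem:cutoff}
Let $K$ be a compact subset of a Euclidean space, put $d:=d(\,\cdot\,,K)$, and let $r,\delta>0$. There is $\chi\in C_c^\infty(\{d<r\};[0,1])$, equal to $1$ near $K$, with $d\,|\D\chi|\leq\delta$.
\end{lemma}

\begin{proof}
Mollifying the indicator of $\{d<2s\}$ at scale $s$ gives a function $\chi_s$ equal to $1$ on $\{d\leq s\}$ and to $0$ on $\{d\geq3s\}$, with $|\D\chi_s|\leq C/s$. Let $\chi$ be the average of $\chi_s$ over $s=4^{-1}r,\dots,4^{-N}r$. The derivatives of these functions have disjoint supports, so $d\,|\D\chi|\leq3C/N$. Take $N$ large.
\end{proof}

The last lemma records the leading terms of the chain rule.

\begin{lemma}\label{lem:chain}
Let $G,\tau,\sigma,h$ be $C^{k-1,1}$ maps for which $G(\,\cdot\,,\tau)$ and $\sigma\circ h$ are defined.
\begin{enumerate}[label=(\alph*)]
\item For $2\leq j\leq k$,
\[
[G(\,\cdot\,,\tau)]_j\leq\sup|G_w|\,[\tau]_j+C,\qquad[\sigma\circ h]_j\leq[h]_1^j[\sigma]_j+[\sigma]_1[h]_j+C'.
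\]
Here $C$ depends only on bounds for $[G]_i$ with $i\leq j$ and $[\tau]_i$ with $i<j$, and $C'$ only on bounds for $[\sigma]_i$ and $[h]_i$ with $i<j$.
\item One has $\Delta(\sigma\circ h)\leq[h]_1^k\,(\Delta\sigma)\circ h+2[\sigma]_1\Delta h$. If $G$ is $C^k$, then $\Delta(G(\,\cdot\,,\tau))\leq|G_w(\,\cdot\,,\tau)|\,\Delta\tau$.
\item If $\Delta\sigma\equiv0$, then $\sigma$ is $C^k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both $\lip_z$ and $\dfc_z$ are seminorms, $\dfc_z\leq\lip_z$, and $\dfc_z$ vanishes on $C^1$ maps. If $\Psi$ is $C^1$ and $\psi=(\psi_1,\dots,\psi_N)$ is locally Lipschitz, then $\Psi\circ\psi$ differs from $\sum_i\partial_i\Psi(\psi(z))\,\psi_i$ by a map with $\lip_z=0$. Hence, for either seminorm $\|\cdot\|$,
\begin{equation}\label{eq:outer}
\|\Psi\circ\psi\|\leq\sum_i|\partial_i\Psi(\psi(z))|\,\|\psi_i\|.
\end{equation}
We also have
\begin{equation}\label{eq:inner}
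\lip_z(\psi\circ h)\leq\lip_{h(z)}\psi\,\lip_zh,\qquad
\dfc_z(\psi\circ h)\leq\dfc_{h(z)}\psi\,\lip_zh+2\lip_{h(z)}\psi\,\dfc_zh.
\end{equation}
For the second inequality, let $\ell$ and $\ell'$ attain the defects of $\psi$ and $h$, note that $|\ell|\leq2\lip_{h(z)}\psi$, and write $\psi\circ h-\ell\ell'=(\psi-\ell)\circ h+\ell\circ(h-\ell')$. These inequalities prove (b) when $k=1$.

Now let $2\leq j\leq k$, so that $h$ and $\tau$ are $C^1$ and $\dfc_zh=0$. By the chain rule, $\D^{j-1}(\sigma\circ h)$ is a universal polynomial in the entries $(\D^i\sigma)\circ h$ and $\D^ih$, for $1\leq i<j$. Call the two entries with $i=j-1$ \emph{leading}. The partial derivatives of the polynomial in these entries are $H\mapsto H(\D h,\dots,\D h)$ and $H\mapsto(\D\sigma\circ h)H$, of norms at most $[h]_1^{j-1}$ and $[\sigma]_1$. Likewise, $\D^{j-1}(G(\,\cdot\,,\tau))$ is a universal polynomial in $(\D^iG)(\,\cdot\,,\tau)$ and $\D^i\tau$, for $1\leq i<j$. Its leading entry is $\D^{j-1}\tau$, in which its partial derivative is $H\mapsto G_w(\,\cdot\,,\tau)H$.

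Apply \eqref{eq:outer} to these polynomials, and \eqref{eq:inner} to $(\D^{j-1}\sigma)\circ h$. The values of all entries, and the local Lipschitz constants of the non-leading entries, are bounded in terms of the quantities listed in (a). Using $\lip_z$ therefore proves (a). In the situation of (b), take $j=k$. The non-leading entries are then $C^1$ and have no defect, so using $\dfc_z$ proves (b).

For (c), put $\psi:=\D^{k-1}\sigma$. For each $z$ there is a linear $\ell_z$ with $\lip_z(\psi-\ell_z)=0$, so $\psi$ is differentiable with $\D\psi(z)=\ell_z$. For $z'\in B(z,s)$ we have $|\ell_{z'}-\ell_z|\leq\Lip((\psi-\ell_z)|_{B(z,s)})$, which tends to $0$ with $s$. Thus $\psi$ is $C^1$.
\end{proof}

\section*{Declaration of AI assistance}

This paper, including its proofs, was written by an AI system. The theorems are MacDonald's, apart from the improvements in regularity noted in the Introduction, where the sources of borrowed ideas are also given.

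\end{document}
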